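\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Limits of Coset-Counting and Channel Bounds on the Rate of\\ Binary Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal and Mazumdar bounded the rate of binary linear locally repairable codes (LRC) by counting cosets. They observed that their bound approaches the earlier ones when the locality $r$ and the relative distance $\delta$ grow. We study this effect for a class of arguments that contains coset counting, shortening, and the recent bounds from classical--quantum channels. Without locality, the best bound in this class is known to be the Delsarte bound. We prove that locality lowers the best bound in the class by $e^{-\Theta(r)}$ for every fixed $0<\delta<1/2$, and by $(1-2\delta)^{r+1+o(1)}$ for every fixed $r$ as $\delta\to1/2$. These are limits on a method of proof. They give no new codes, and they do not cover arbitrary solutions of Delsarte's linear program for LRCs.
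\end{abstract}

\section{Introduction}

A linear code $\cC\subseteq\F_2^n$ is a locally repairable code (LRC) with locality $r$ if every coordinate lies in the support of a dual codeword of weight at most $w=r+1$ \cite{GHSY}. These supports are the repair groups. When they are disjoint and of size $w$, the code is a subcode of $\cE_w^N$, where $\cE_w$ is the even-weight code of length $w$ and $n=wN$. We measure rates in nats, so that $\cC$ has rate $\frac1n\ln|\cC|$. Let $R(\delta)$ be the optimal asymptotic rate of binary codes of relative distance $\delta$, and let $R(\delta,r)$ be that of linear LRCs.

By shortening on repair groups, Cadambe and Mazumdar \cite{CM} proved
\begin{equation}\label{eq:CM}
R(\delta,r)\le\inf_{0\le\tau<1}\Big[\tau\,\frac rw\ln2+(1-\tau)R\Big(\frac{\delta}{1-\tau}\Big)\Big].
\end{equation}
Agarwal and Mazumdar \cite{AM} combined this with the coset leader graph, which is the Cayley graph of $\F_2^n/\cC^\perp$ generated by the unit vectors. Let $B_\cC(t)$ be a ball of radius $t$ in this graph. Friedman and Tillich \cite{FT} showed that
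\begin{equation}\label{eq:FT}
|\cC|\le e^{o(n)}|B_\cC(\rho n)|,\qquad \rho=\tfrac12-\sqrt{\delta(1-\delta)}.
\end{equation}
Local checks make the ball smaller. With an estimate of Iceland and Samorodnitsky \cite{IS}, it is shown in \cite{AM} that
\begin{equation}\label{eq:AM}
R(\delta,r)\le h(\rho)-\frac1{8w^2}\Big(\frac{\rho^w}2\Big)^{w+1},
\end{equation}
and that the right side may replace $R$ in \eqref{eq:CM}. The second theorem of \cite{AM} treats disjoint repair groups by counting the ball of $\cE_w^N$. Later, Roth \cite{Roth} obtained bounds of Elias--Bassalygo type, and Shangguan and Yang \cite{SY} sharpened the ball estimate behind \eqref{eq:AM}.

The bounds without locality have also advanced. Alrabiah and Guruswami \cite{AG} derive a rate bound from any symmetric binary channel with quantum outputs. Their criterion recovers and improves both MRRW bounds \cite{MRRW}, and they also apply it to codes with sparse checks. Salmon \cite{Sal1,Sal2} proved that optimizing the channel gives exactly the asymptotic value of Delsarte's linear program.

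How much can such arguments gain from locality? For fixed $\delta$, the gains from coset counting decay exponentially in $r$ or faster, and it is noted in \cite{AM} that the competing bounds draw together for larger $\delta$ and $r$. On the other hand, imposing $n/w$ parity checks on an optimal code may cost $(\ln2)/w$ in rate, and the Singleton-type bound \cite{GHSY} does gain an amount of order $1/r$. One might therefore hope that a better set of cosets, or a channel acting on whole repair groups, would gain order $1/r$. The Gilbert--Varshamov bound for LRCs \cite{CM,TBF} lies too far below the upper bounds to exclude this.

We show that no such set or channel exists. The best possible gain is exponentially small in $r$, and we determine its exponent as $\delta\to1/2$. Any substantially larger improvement of \cite{AM} therefore requires an argument outside this class. We do not know whether the same limit holds for the full linear program for LRCs of \cite{ABHMT}.

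The closest earlier results are limits on methods for codes without locality. These are the asymptotic optimality of Hamming balls in the argument behind \eqref{eq:FT} \cite{FT,Sam08} and the lower bounds on Delsarte's program \cite{Sam01,Sal2}. Our proof compares the problems with and without locality directly, and needs no description of either optimizer. It borrows the conjugation idea of Combes and Thomas \cite{CT} and the averaging over parities used in the quantum leftover hash lemma \cite{Renner}.

Section~\ref{sec:main} defines the class of arguments and states the theorems. Section~\ref{sec:method} shows that the class contains the bounds above. The proofs follow in Sections~\ref{sec:r} and~\ref{sec:delta}.

\subsubsection*{Notations}
Throughout, $w=r+1\ge2$, $\eps=1-2\delta$, $\rho$ is as in \eqref{eq:FT}, and $h(x)=-x\ln x-(1-x)\ln(1-x)$. We write $[n]=\{1,\dots,n\}$, and $\bfe_i$ is the $i$th unit vector. All matrices are finite-dimensional, and $\preceq$ is the positive semidefinite order. Inverses and logarithms are taken on the support. The relative entropy is $D(\tau\|\sigma)=\Tr\tau(\ln\tau-\ln\sigma)$. Inside $D$, a family of matrices stands for its direct sum. For $\sigma\succeq0$ and a Hermitian $\Delta$ supported on the support of $\sigma$, let
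\[
\kappa(\Delta,\sigma)=\Tr\big(\Delta\sigma^{-1/2}\Delta\sigma^{-1/2}\big).
\]

\section{Limits of rate upper bounds for LRC}

\subsection{Main results}\label{sec:main}

An \emph{ensemble} on a linear code $\cA\subseteq\F_2^n$ is a family $\omega=(\omega_x)_{x\in\cA}$ of positive semidefinite matrices of total trace $1$. It describes a random word $X\in\cA$ together with quantum side information $B$. Put
\[
\sigma=\sum_x\omega_x,\qquad \Delta_i=\sum_x(-1)^{x_i}\omega_x,\qquad \kappa_i=\kappa(\Delta_i,\sigma),\qquad H(X|B)=-\sum_xD(\omega_x\|\sigma).
\]
The \emph{pretty good measurement} $(\sigma^{-1/2}\omega_x\sigma^{-1/2})_x$ guesses $X$ from $B$. It errs in bit $i$ with probability $(1-\kappa_i)/2$, and $0\le\kappa_i\le1$.

\begin{definition}
A \emph{$\delta$-certificate} on $\cA$ is an ensemble with $\frac1n\sum_i\kappa_i\ge1-2\delta$. Its \emph{value} is
\[
V=\frac1n\big(\ln|\cA|-H(X|B)\big).
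\]
Let $U(\delta)$ be the infimum of the values of $\delta$-certificates on $\F_2$. Let $U_r(\delta)$ be the infimum over $\delta$-certificates on $\cE_w^N$, for all $N\ge1$.
\end{definition}

The dimension is unrestricted, and a certificate need not be a product over coordinates or over repair groups. In this notation, \cite[Theorem 1]{AG} gives $R(\delta)\le U(\delta)$. Salmon's theorem \cite{Sal1,Sal2} says that $U$ is the asymptotic Delsarte bound on $(0,1/2)$. Our proofs use neither fact. We check in Section~\ref{sec:method} that both theorems of \cite{AM} give bounds that are at least $U_r(\delta)$.

\begin{theorem}[Large locality]\label{thm:r}
For all $r\ge1$ and $0<\delta<1/2$,
\[
\frac{(1-2\delta)^{2(r+1)}}{2(r+1)}\;\le\;U(\delta)-U_r(\delta)\;\le\;\frac2{r+1}\,e^{-\delta^2r/46}.
\]
\end{theorem}

The right-hand inequality is the main result. A rate bound for all LRCs must hold for subcodes of $\cE_w^N$, so it also limits the method for LRCs with arbitrary repair groups. Near $\delta=1/2$ we can treat any system of checks, and for disjoint repair groups we obtain the exact exponent.

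\begin{theorem}[Large distance]\label{thm:delta}
There are an absolute constant $C$ and constants $c_r>0$ with the following property. Let $0<\eps=1-2\delta\le1/4$ and $\theta=C\eps\ln(1/\eps)$. Every $\delta$-certificate on a linear code $\cA\subseteq\F_2^n$ has value
\begin{equation}\label{eq:general}
V\ge U(\delta)-\frac1n\ln\sum_{v\in\cA^\perp}\theta^{\wt(v)}.
\end{equation}
Moreover, for all $r\ge1$,
\begin{equation}\label{eq:twosided}
\frac{c_r\,\eps^{r+1}}{\ln(1/\eps)}\;\le\;U(\delta)-U_r(\delta)\;\le\;\frac{\theta^{r+1}}{r+1}.
\end{equation}
\end{theorem}

Since $U(\delta)\ge\eps^2/2$, it follows that $U_r(\delta)/U(\delta)\to1$ as $\delta\to1/2$, for every $r\ge2$. The constants are not optimized, and the upper estimates are not numerically informative for small $r$ and moderate $\delta$.

\subsection{The method of channel certificates}\label{sec:method}

For motivation, we recall from \cite{AG} how a certificate bounds a rate. Send $c\in\cA$ through the channel with output $(c+X,B)$. Its capacity is $nV$. For any code over the alphabet $\cA$, the pretty good measurement errs in at most a $\delta$ fraction of the bits on average. A code of relative distance larger than $\delta$ is thus decoded correctly with constant probability, and the strong converse bounds its asymptotic rate by $V$.

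We use the following standard facts.
\begin{itemize}
\item[(Q1)] Conditional entropy obeys the chain rule, is subadditive, and does not decrease when $B$ is processed. Relative entropy does not increase under measurements. For density matrices, $D(\tau\|\sigma)\ge\frac12\|\tau-\sigma\|_1^2$. See \cite{Wilde}.
\item[(Q2)] The quantity $\kappa$ does not increase when a quantum channel is applied to both arguments \cite{Petz96}. It is homogeneous and additive over direct sums, and hence jointly convex.
\item[(Q3)] For Hermitian $O$, the map $\tau\mapsto\Tr(\tau^{1/2}O\tau^{1/2}O)$ is concave on $\tau\succeq0$ \cite{Lieb}.
\item[(Q4)] For $G,\Sigma\succ0$ and $0\preceq M\preceq I$, we have $(\Tr GM)^{3/2}\le(\Tr\Sigma M)^{1/2}\Tr(G^{3/2}\Sigma^{-1/2})$. This is data processing for the quasi-entropy of $t^{3/2}$ \cite{Petz86}.
\item[(Q5)] For density matrices with $\sigma\succ0$, we have $D(\tau\|\sigma)\le\ln\kappa(\tau,\sigma)$ \cite{MDSFT}.
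\end{itemize}

For $0<p\le1/2$ let $R_0(p)=\frac1w(r\ln2-\max H(X))$, where the maximum is over random words $X\in\cE_w$ whose bits each have mean $p$. This is the entropy form of the Gilbert--Varshamov bound for LRCs.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] The functions $U$ and $U_r$ are convex and non-increasing on $[0,\infty)$, and they vanish for $\delta\ge1/2$. Also $U_r(0)\le\frac rw\ln2$, and $N=1$ suffices in the definition of $U_r$.
\item[(b)] For $0<\delta<1/2$, $\;U_r(\delta)\le\liminf_{N\to\infty}\frac1n\ln|B_{\cE_w^N}(\rho n)|$, where $n=wN$.
\item[(c)] For $0<\delta<1/2$, $\;\eps^2/2\le\ln2-h(\delta)\le U(\delta)\le h(\rho)$.
\item[(d)] For $0<\delta<1/2$, $\;U_r(\delta)\le U(\delta)-\eps^{2w}/(2w)$.
\item[(e)] For $0\le\xi<p\le1/2$, $\;U_r\Big(2\,\frac{p(1-p)-\xi(1-\xi)}{1+2\sqrt{\xi(1-\xi)}}\Big)\le R_0(p)+h(\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
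(a) The \emph{mixture} $(\lambda\omega_x\oplus(1-\lambda)\omega'_x)_x$ of two ensembles averages their values and their $\kappa_i$. Given a certificate on $\cE_w^N$, take the uniform mixture of its $N$ marginals on the repair groups. This preserves the mean of the $\kappa_i$, and by subadditivity it does not increase the value. So $N=1$ suffices, and mixtures give convexity. Values lie in $[0,\frac1n\ln|\cA|]$. Revealing $X$ gives $\kappa_i=1$. The \emph{trivial ensemble}, with $X$ uniform and no side information, has $V=0$ and $\kappa_i=0$.

(b) Let $\varphi\ge0$ be a unit vector indexed by $\F_2^n/\cA^\perp$. For $x\in\cA$ put $\psi_x(y)=(-1)^{x\cdot y}\varphi(y)$ and $\omega_x=\psi_x\psi_x^*/|\cA|$. By orthogonality of characters, $\sigma=\diag(\varphi^2)$, and the nonzero entries of $\Delta_i$ are $\varphi(y)\varphi(y+\bfe_i)$ in the positions $(y,y+\bfe_i)$. Hence
\begin{equation}\label{eq:pure}
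\kappa_i=\sum_y\varphi(y)\varphi(y+\bfe_i),\qquad nV=H(\varphi^2)\le\ln|\operatorname{supp}\varphi|.
\end{equation}
Take $\cA=\cE_w^N$ and $0<\rho'<\rho$. Let $\varphi^2$ be the law of the coset of an i.i.d.\ Bernoulli$(\rho')$ vector, conditioned to have weight at most $\rho n$. Before passing to cosets, the sum in \eqref{eq:pure} is $2\sqrt{\rho'(1-\rho')}+o(1)$, because the conditioning event has probability $1-o(1)$. By Cauchy--Schwarz, passing to cosets does not decrease the sum. Now let $\rho'\uparrow\rho$. We have $2\sqrt{\rho(1-\rho)}=\eps$, and $U_r$ is continuous at $\delta$ by (a).

(c) The first inequality is Pinsker's. The second is Fano's inequality for the pretty good measurement, as noted in \cite{AG}. For the third, use \eqref{eq:pure} with $\cA=\F_2$ and $\varphi^2=(1-\rho,\rho)$.

(d) Take a $\delta$-certificate on $\F_2$ with matrices $\sigma,\Delta$ and value $V$. Let $(X_i,B_i)$, $i\in[w]$, be independent copies, with $B=B_1\cdots B_w$ and $Z=\sum_iX_i$. The \emph{parity ensemble} consists of the word $X+Z\bfe_w\in\cE_w$ and the side information $(B,Z)$. Adding $Z$ to a bit only changes the sign of one direct summand of its matrix $\Delta_i$, and so does not affect $\kappa_i$. Thus every $\kappa_i\ge\eps$ by (Q2). By the chain rule, the value is
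\begin{equation}\label{eq:parity}
V-\frac1w\big(\ln2-H(Z|B)\big).
\end{equation}
The ensemble of $(Z,B)$ is $\frac12(\sigma^{\otimes w}\pm\Delta^{\otimes w})$, so Pinsker's inequality gives $\ln2-H(Z|B)\ge\frac12\|\Delta\|_1^{2w}$. Finally, $\eps\le\kappa(\Delta,\sigma)\le\|\Delta\|_1$, since $\|\sigma^{-1/2}\Delta\sigma^{-1/2}\|\le1$.

(e) Let $\sigma=\diag(1-\xi,\xi)$ and $c=(1-2p)/(1-2\xi)$. Let $O$ be a real reflection with diagonal $(c,-c)$. The rank-one matrices $\frac12\sigma^{1/2}(I\pm O)\sigma^{1/2}$ have traces $1-p$ and $p$. They form an ensemble with $\kappa=c^2+2\sqrt{\xi(1-\xi)}(1-c^2)$, and $(1-\kappa)/2$ is the argument of $U_r$ in (e). Let $X$ attain $R_0(p)$, and encode each of its bits by the corresponding pure state. Then $\kappa_i\ge\kappa$ by (Q2), and $H(X|B)\ge H(X)-wh(\xi)$ by subadditivity.
\end{proof}

The lemma places the known bounds as follows.
\begin{itemize}
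\item By \eqref{eq:pure}, every set of cosets whose induced subgraph has largest eigenvalue at least $\eps n$ gives a $\delta$-certificate. This is the link between pure states and dual coverings described in \cite{AG}.
\item The ball estimates of \cite{AM,IS,SY} apply to $\cE_w^N$, so by (b) the resulting rate bounds are at least $U_r$.
\item Both MRRW bounds are at least $U$ by \cite{AG}, and hence at least $U_r$ by (d).
\item Part (e) covers \cite[Theorem 2]{Roth} with the MRRW constant-weight bound substituted. With $\xi=0$ it also covers the sphere-packing bound $R_0(\delta/2)$.
\item By (a), a bound that is at least $U_r$ remains so after the shortening \eqref{eq:CM}, or after the convex combination with $R_0(\delta/2)$ in \cite[Theorem 1]{Roth}.
\end{itemize}

\subsection{The limit for large locality: proof of Theorem~\ref{thm:r}}\label{sec:r}

The left inequality is Lemma~\ref{lem:basic}(d). For the right one, note that a parity check lowers $\ln|\cA|$ by $\ln2$. We show that it also lowers the attainable $H(X|B)$ by almost $\ln2$, unless $B$ often reveals many bits at once. We then show that revealing many bits costs at least as much as it gains.

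Fix $0<\delta<1/2$. Let $-2\beta\le0$ be the slope of a supporting line of $U$ at $\delta$, and put
\[
L=\ln2-U(\delta)+\beta\eps,\qquad \mu=L-\beta.
\]
An ensemble on $\F_2$ is a $\frac{1-\kappa_1}2$-certificate, so its value is at least $U(\delta)+\beta(\kappa_1-\eps)$. Equivalently,
\begin{equation}\label{eq:single}
H(X|B)+\beta\kappa_1\le L\qquad\text{for every ensemble on }\F_2.
\end{equation}

\begin{lemma}\label{lem:mu}
We have $\mu\ge\ln(1+\delta^2/e^2)\ge3\delta^2/23$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:single} to a Bernoulli$(x)$ bit with no side information. Here $\kappa_1=(1-2x)^2\ge1-4x$, so
\[
\mu\ge\max_x\,[h(x)-4\beta x]=\ln(1+e^{-4\beta})>0.
\]
Lemma~\ref{lem:basic}(c) gives $\mu\le h(\delta)-2\beta\delta$. Hence $2\beta\le h(\delta)/\delta\le\ln(e/\delta)$, which proves the first inequality. The second follows from $\ln(1+x)\ge x-x^2/2$ and $\delta<1/2$.
\end{proof}

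Now fix a $\delta$-certificate $\omega$ on a linear code $\cA\subseteq\F_2^n$. By restricting to the support of $\sigma$, assume $\sigma\succ0$. For $S\subseteq[n]$ let $\omega^S$ be the marginal ensemble on $\F_2^S$. Define the \emph{defect}
\[
\eta(S)=\sum_{i\in S}(L-\beta\kappa_i)-H(X_S|B).
\]
It is nonnegative by \eqref{eq:single} and subadditivity. For disjoint $S$ and $S'$,
\begin{equation}\label{eq:super}
\eta(S\cup S')=\eta(S)+\eta(S')+I(X_S;X_{S'}|B),
\end{equation}
so $\eta$ is monotone under inclusion. Since $\sum_i\kappa_i\ge\eps n$,
\begin{equation}\label{eq:value}
V\ge U(\delta)+\frac1n\big(\eta([n])-\ln|\cA^\perp|\big).
\end{equation}
It remains to bound $\eta([n])$ from below.

We first write the defect as a relative entropy. Let $O_i=\sigma^{-1/2}\Delta_i\sigma^{-1/2}$. Since $-\sigma\preceq\Delta_i\preceq\sigma$, we have $\|O_i\|\le1$. Let $W_i$ be the unique solution of
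\begin{equation}\label{eq:lyap}
\sigma^{1/2}W_i+W_i\sigma^{1/2}=2\,O_i\sigma^{1/2}O_i.
\end{equation}
It is Hermitian. For $a\in\F_2$ and $x\in\F_2^S$ put
\[
F_{i,a}=\beta\big(2(-1)^aO_i-W_i\big)-L\,I,\qquad F_x=\sum_{i\in S}F_{i,x_i},\qquad G^S_x=\exp(\ln\sigma+F_x).
\]

\begin{lemma}\label{lem:gibbs}
For every $S\subseteq[n]$, we have $\sum_x\Tr G^S_x\le1$ and $\eta(S)=D(\omega^S\|G^S)$.
\end{lemma}

\begin{proof}
Let $f_i(\tau)=\Tr(\tau^{1/2}O_i\tau^{1/2}O_i)$. The derivative of the square root at $\sigma$ in the direction $\tau$ is the matrix $Q$ with $\sigma^{1/2}Q+Q\sigma^{1/2}=\tau$. By \eqref{eq:lyap}, the corresponding derivative of $f_i$ is $2\Tr(QO_i\sigma^{1/2}O_i)=\Tr(\tau W_i)$. The function $f_i$ is homogeneous of degree one, and it is concave by (Q3). Therefore
\begin{equation}\label{eq:tangent}
f_i(\tau)\le\Tr(\tau W_i)\quad\text{for all }\tau\succeq0,\qquad \Tr(\sigma W_i)=f_i(\sigma)=\kappa_i.
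\end{equation}

Let $(\tau_0,\tau_1)$ be any ensemble on $\F_2$ acting on the same space as $\sigma$, with sum $\tau$ and difference $\Gamma=\tau_0-\tau_1$. Expanding $\|\tau^{-1/4}\Gamma\tau^{-1/4}-\tau^{1/4}O_i\tau^{1/4}\|_2^2\ge0$ gives
\[
\kappa(\Gamma,\tau)\ge2\Tr(\Gamma O_i)-f_i(\tau)\ge2\Tr(\Gamma O_i)-\Tr(\tau W_i).
\]
By \eqref{eq:single}, the conditional entropy of $(\tau_0,\tau_1)$ is thus at most $-\sum_a\Tr(\tau_aF_{i,a})$. By subadditivity, every ensemble $(\tau_x)$ on $\F_2^S$ acting on this space has conditional entropy at most $-\sum_x\Tr(\tau_xF_x)$.

Take $\tau_x=G^S_x/g$, where $g=\sum_x\Tr G^S_x$, and let $\tau=\sum_x\tau_x$. Since $\ln\tau_x=\ln\sigma+F_x-\ln g$, the conditional entropy of this ensemble equals
\[
-\sum_x\Tr(\tau_xF_x)+\ln g+D(\tau\|\sigma).
\]
Hence $\ln g\le-D(\tau\|\sigma)\le0$.

Finally, $\Tr(\Delta_iO_i)=\kappa_i$ and \eqref{eq:tangent} give $\sum_x\Tr(\omega^S_xF_x)=\sum_{i\in S}(\beta\kappa_i-L)$. So $D(\omega^S\|G^S)=-H(X_S|B)-\sum_x\Tr(\omega^S_xF_x)=\eta(S)$.
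\end{proof}

If all the matrices commuted, then $W_i=O_i^2$ and $F_{i,a}\preceq-\mu I$, so that $G^S_x\preceq e^{-\mu|S|}\sigma$. The last step fails in general, because the exponential is not operator monotone. The next lemma takes its place.

\begin{lemma}\label{lem:decay}
For every $S$ and $x\in\F_2^S$, the matrix $G=G_x^S$ satisfies
\[
\Tr(G^{3/2}\sigma^{-1/2})\le e^{-\mu|S|/2}\Tr G.
\]
\end{lemma}

\begin{proof}
Write $\Re M=(M+M^*)/2$ and $Y=\sigma^{1/4}O_i\sigma^{-1/4}$. Multiplying \eqref{eq:lyap} by $\sigma^{-1/4}$ on both sides gives $\Re(\sigma^{-1/4}W_i\sigma^{1/4})=Y^*Y$. Therefore
\begin{align*}
\Re(\sigma^{-1/4}F_{i,a}\sigma^{1/4})&=\beta\big((-1)^a(Y+Y^*)-Y^*Y\big)-L\,I\\
&=-\mu I-\beta\big(Y-(-1)^aI\big)^*\big(Y-(-1)^aI\big)\;\preceq\;-\mu I.
\end{align*}
Taking adjoints and conjugating by the unitary imaginary powers of $\sigma$, we obtain
\begin{equation}\label{eq:strip}
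\Re(\sigma^{-z}F_{i,a}\sigma^{z})\preceq-\mu I
\end{equation}
for all complex $z$ with real part $\pm1/4$. For a fixed vector $u$, the function $z\mapsto\Re\langle u,\sigma^{-z}F_{i,a}\sigma^zu\rangle$ is bounded and harmonic between these two lines. By the maximum principle for a strip, \eqref{eq:strip} holds for all real $z\in[0,1/4]$.

Let $E(s)=\sigma^{-s}G^s$. Then $E'(s)=\sigma^{-s}(\ln G-\ln\sigma)G^s=(\sigma^{-s}F_x\sigma^s)E(s)$. Summing \eqref{eq:strip} over $i\in S$ gives
\[
\frac{d}{ds}\|E(s)u\|^2\le-2\mu|S|\,\|E(s)u\|^2\qquad(0\le s\le1/4).
\]
Since $E(0)=I$, we conclude that $G^{1/4}\sigma^{-1/2}G^{1/4}=E(\tfrac14)^*E(\tfrac14)\preceq e^{-\mu|S|/2}I$. Take the trace against $G$.
\end{proof}

Let $p(T)=\sum_x\kappa(\omega^T_x,\sigma)$. This is the probability that the pretty good measurement recovers all the bits in $T$.

\begin{lemma}\label{lem:guess}
For every nonempty $T\subseteq[n]$, we have $p(T)\le\eta(T)+(e-1)e^{-\mu|T|/3}$.
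\end{lemma}

\begin{proof}
Form the direct sums over $x\in\F_2^T$
\[
M=\bigoplus_x\sigma^{-1/2}\omega_x^T\sigma^{-1/2},\qquad G=\bigoplus_xG^T_x,\qquad\Sigma=\bigoplus_x\sigma.
\]
Then $0\preceq M\preceq I$ and $\Tr\Sigma M=1$. Put $p=p(T)=\Tr(\omega^TM)$ and $q=\Tr GM$. By (Q4) and Lemmas~\ref{lem:gibbs} and~\ref{lem:decay}, $q^{3/2}\le e^{-\mu|T|/2}$. Apply the measurement $(M,I-M)$ to $\eta(T)=D(\omega^T\|G)$, and use $\Tr G\le1$ and the log-sum inequality:
\[
\eta(T)\ge p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\ge p-\ln(eq+1-q)\ge p-(e-1)q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
By Lemma~\ref{lem:basic}(a) we may take $\cA=\cE_w$. Choose disjoint sets $T,T'\subseteq[w]$ of size $\lfloor w/2\rfloor\ge r/2$, labelled so that $\eta(T)\le\eta(T')$.

For $S\subseteq T$ let $Z_S=\sum_{i\in S}X_i$ and $\Delta_S=\sum_x(-1)^{\sum_{i\in S}x_i}\omega^T_x$. Since $X$ has even weight, $Z_S$ is also a function of $X_{S^c}$, where $S^c=[w]\setminus S$. Hence
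\[
I(X_S;X_{S^c}|B)\ge H(X_S|B)-H(X_S|Z_SB)=H(Z_S|B).
\]
The ensemble of $(Z_S,B)$ is $\frac12(\sigma\pm\Delta_S)$. Comparing it with $\frac\sigma2\oplus\frac\sigma2$ in (Q5) gives
\[
\ln2-H(Z_S|B)\le\ln\big(1+\kappa(\Delta_S,\sigma)\big)\le\kappa(\Delta_S,\sigma).
\]
Also $\eta(S)\ge0$ and $\eta(S^c)\ge\eta(T')\ge\eta(T)$. So \eqref{eq:super} yields
\[
\eta([w])\ge\eta(T)+\ln2-\kappa(\Delta_S,\sigma).
\]
Average this over all subsets $S\subseteq T$. Since $\kappa(\cdot,\sigma)$ is a quadratic form, Parseval's identity shows that the average of $\kappa(\Delta_S,\sigma)$ is $p(T)$. By Lemmas~\ref{lem:guess} and~\ref{lem:mu},
\[
\eta([w])\ge\ln2-(e-1)e^{-\mu r/6}\ge\ln2-2e^{-\delta^2r/46}.
\]
Substitute this in \eqref{eq:value}, where $|\cA^\perp|=2$.
\end{proof}

\subsection{The limit for large distance: proof of Theorem~\ref{thm:delta}}\label{sec:delta}

We keep the notation of Section~\ref{sec:r}, with $\cA$ arbitrary. For $x\in\F_2^n$ let $g(x)=\Tr G_x^{[n]}$.

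\begin{lemma}\label{lem:fourier}
For every $v\in\F_2^n$, we have $\big|\sum_x(-1)^{x\cdot v}g(x)\big|\le(\sinh2\beta)^{\wt(v)}$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $v$, and fix the bits of $x$ outside $S$. Then $g(x)=\Tr\exp(K+Y_x)$, where $K$ is a fixed Hermitian matrix and $Y_x=2\beta\sum_{i\in S}(-1)^{x_i}O_i$. Use the Dyson series
\[
g(x)=\sum_{m\ge0}\int\Tr\big(e^{s_0K}Y_xe^{s_1K}\cdots Y_xe^{s_mK}\big)\,ds.
\]
The integral is over the simplex $s_j\ge0$, $\sum_js_j=1$, which has volume $1/m!$.

Expand each $Y_x$, multiply by $(-1)^{x\cdot v}$, and average over uniform $x_S$. Only the sequences $(i_1,\dots,i_m)$ in which every $i\in S$ occurs an odd number of times survive. H\"older's inequality for Schatten norms and $\|O_i\|\le1$ give
\[
\big|\Tr(e^{s_0K}O_{i_1}e^{s_1K}\cdots O_{i_m}e^{s_mK})\big|\le\Tr e^K.
\]
The sum of $(2\beta)^m/m!$ over the surviving sequences is $(\sinh2\beta)^{|S|}$. Moreover $\Tr e^K\le\E_{x_S}g(x)$, because $\Tr\exp$ is convex and $\E_{x_S}Y_x=0$. Thus
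\[
\big|\E_{x_S}(-1)^{x\cdot v}g(x)\big|\le(\sinh2\beta)^{|S|}\,\E_{x_S}g(x).
\]
Sum over the remaining bits, and use $\sum_xg(x)\le1$ from Lemma~\ref{lem:gibbs}.
\end{proof}

To show that the exponent $r+1$ is attained, we need a better estimate for the parity ensemble than the one in Lemma~\ref{lem:basic}(d).

\begin{lemma}\label{lem:measure}
For each even $k\ge2$ there is $b_k\in(0,1]$ with the following property. Let $(X_i,B_i)$, $i\in[k]$, be independent copies of an ensemble on $\F_2$ with $\kappa(\Delta,\sigma)=\eps\in(0,1/4]$. Then some measurement of $B_1\cdots B_k$ has an outcome $Y$ for which $m(Y)=\E[(-1)^{X_1+\dots+X_k}\mid Y]$ satisfies
\[
\E\,m(Y)^2\ge b_k\,\eps^k/\ln(1/\eps).
\]
\end{lemma}

\begin{proof}
Assume $\sigma=\diag(\sigma_a)\succ0$. Let $Q$ solve $\sigma^{\otimes k}Q+Q\sigma^{\otimes k}=2\Delta^{\otimes k}$, and let $Y$ be the outcome of measuring the observable $Q$. Both $\E[m(Y)Y]$ and $\E Y^2$ equal $\Tr(\Delta^{\otimes k}Q)$. By Cauchy--Schwarz, $\E\,m(Y)^2\ge\Tr(\Delta^{\otimes k}Q)$.

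Choose a pair $(a,b)$ with probability $|\Delta_{ab}|^2/(\eps\sqrt{\sigma_a\sigma_b})$, and put $J=\ln(\sigma_a/\sigma_b)$. The law of $J$ is symmetric. Solving for $Q$ entry by entry gives
\[
\Tr(\Delta^{\otimes k}Q)=\eps^k\,\E\sech\frac{J_1+\dots+J_k}2,
\]
where the $J_i$ are independent copies of $J$. With $O=\sigma^{-1/2}\Delta\sigma^{-1/2}$, we also have
\[
\eps\,\E\cosh(J/2)=\Tr(\Delta\sigma^{-1}\Delta)=\Tr(\sigma O^2)\le1.
\]
By Markov's inequality, $|J|\le\ell:=2\ln(4/\eps)$ with probability at least $1/2$.

The sums $J_1+\dots+J_{k/2}$ and $-(J_{k/2+1}+\dots+J_k)$ are independent and identically distributed. Each lies in $[-k\ell/2,k\ell/2]$ with probability at least $2^{-k/2}$. Partition this interval into $\lceil k\ell\rceil$ pieces of length at most $1$. By Cauchy--Schwarz, the two sums fall in the same piece with probability at least $2^{-k}/\lceil k\ell\rceil$. In that event $|J_1+\dots+J_k|\le1$. The lemma follows, since $\ell\le4\ln(1/\eps)$.
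\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Let $\delta'$ satisfy $1-2\delta'=2\eps$. The supporting line at $\delta$ and Lemma~\ref{lem:basic}(c) give
\[
\beta\eps\le U(\delta')\le h\Big(\frac{1-\sqrt{1-4\eps^2}}2\Big)\le h(2\eps^2)\le2\eps^2\ln\frac e{2\eps^2}.
\]
So for $\eps\le1/4$ the slope $\beta$ is bounded, and $\sinh2\beta\le\theta=C\eps\ln(1/\eps)$ for an absolute constant $C$.

The ensemble $\omega$ is supported on $\cA$. In Lemma~\ref{lem:gibbs}, apply the measurement that tests whether $x\in\cA$. Together with Lemma~\ref{lem:fourier}, this gives
\[
e^{-\eta([n])}\le\sum_{x\in\cA}g(x)=\frac1{|\cA^\perp|}\sum_{v\in\cA^\perp}\sum_{x\in\F_2^n}(-1)^{x\cdot v}g(x)\le\frac1{|\cA^\perp|}\sum_{v\in\cA^\perp}\theta^{\wt(v)}.
\]
Now \eqref{eq:value} proves \eqref{eq:general}. For $\cA=\cE_w$ the last sum is $1+\theta^w$, which gives the right inequality of \eqref{eq:twosided}.

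For the left inequality, take any $\delta$-certificate on $\F_2$, of value $V$. Replace $(\omega_0,\omega_1)$ by $\frac12(\omega_0\oplus\omega_1,\ \omega_1\oplus\omega_0)$, which preserves $V$ and $\kappa_1$, and then mix with the trivial ensemble. This does not increase the value, so we may assume $\Tr\Delta=0$ and $\kappa(\Delta,\sigma)=\eps$. Form the parity ensemble of Lemma~\ref{lem:basic}(d).

\emph{Even $w$.} Lemma~\ref{lem:measure} with $k=w$ and Pinsker's inequality give
\[
\ln2-H(Z|B)\ge\ln2-H(Z|Y)\ge\frac{b_w\eps^w}{2\ln(1/\eps)}.
\]
Substitute this in \eqref{eq:parity} and take the infimum over $V$.

\emph{Odd $w$.} Here the gain comes from the $\kappa_i$. Fix $i$, and measure the systems $B_j$, $j\ne i$, as in Lemma~\ref{lem:measure} with $k=w-1$. Since $X_i$ is uniform, $Z$ is uniform and independent of $Y$. Given $(Y,Z)$, the bit $X_i$ has bias $m=(-1)^Zm(Y)$. The conditional ensemble of $(X_i,B_i)$ has sum $\sigma_m=\sigma+m\Delta$ and difference
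\[
\Delta+m\sigma=m\sigma_m+(1-m^2)\Delta.
\]
Since $\Tr\Delta=0$, its value of $\kappa$ is $m^2+(1-m^2)^2\kappa(\Delta,\sigma_m)$, where the second term is absent if $|m|=1$. By convexity, the average of $\kappa(\Delta,\sigma_m)$ over the two values of $Z$ is at least $\eps$. Also $m^2+(1-m^2)^2\eps\ge\eps+m^2/2$, because $\eps\le1/4$. So by (Q2), every coordinate of the parity ensemble has
\[
\kappa_i\ge\eps+s/2,\qquad\text{where }s=b_{w-1}\eps^{w-1}/\ln(1/\eps)\le\eps.
\]
Its value is at most $V$, by \eqref{eq:parity}. Mixing it with the trivial ensemble gives a $\delta$-certificate on $\cE_w$ of value at most $V\eps/(\eps+s/2)$. Take the infimum over $V$ and use $U(\delta)\ge\eps^2/2$:
\[
U(\delta)-U_r(\delta)\ge U(\delta)\,\frac s{2\eps+s}\ge\frac{\eps s}6=\frac{b_{w-1}\eps^w}{6\ln(1/\eps)}.\qedhere
\]
\end{proof}

\end{document}
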